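\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Cut}{\operatorname{Cut}}
\newcommand{\Ram}{\operatorname{Ram}}
\newcommand{\wmax}{w_{\max}}
\newcommand{\C}{\mathcal{C}}

\title{Ordinal strategies for Gold Grabbing on hereditary classes:\\ a dichotomy for graphs of even order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Gold Grabbing Game, two players take turns deleting a non-cut vertex of a weighted connected graph and keep its weight. The greedy strategy is \emph{ordinal}: it is deterministic and uses only the ranking of the weights. We determine all hereditary classes on whose connected graphs of even order some ordinal strategy gives the first player a fixed positive fraction of the gold. There are exactly four families of obstructions: paths, coronas of cliques, coronas of complete bipartite graphs, and subdivided stars with one longer leg. If the class omits a member of each family, an explicit polynomial-time variant of the greedy strategy secures a positive fraction, and a second variant secures half of the gold minus a constant multiple of the largest weight. We also characterize the hereditary classes on which the plain greedy strategy is optimal up to such an additive error, and we find the exact ordinal guarantee on split graphs of even order in terms of their largest induced clique corona.
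\end{abstract}

\section{Introduction}

\emph{Gold Grabbing} (GG) is played by Alice and Bob on a connected graph $G$ whose vertices carry weights. Starting with Alice, they alternately delete one vertex, subject to the remaining graph being connected. Each player wants the vertices that he or she deletes to have the largest possible total weight.

\citet{winkler} showed that Alice secures half of the gold on a path of even order. For trees of even order, \citet{mw11} obtained a quarter and \citet{seacrest} obtained half. The latter bound was extended to complete bipartite graphs with attached trees by \citet{eem}, and to blow-ups of trees and cycles by \citet{bk}. Forbidden induced subgraphs were studied by \citet{eoh} and \citet{hollom}. On the negative side, there are split graphs of even order on which Alice's share tends to zero \citep{mw12}, and deciding the winner is PSPACE-complete \citep{cibulka}.

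In those works the players may use arbitrarily complicated strategies. \citet{brandao} asked instead when a simple one is enough. They proved that the \emph{greedy strategy}, which takes the heaviest available vertex, is optimal on stars and on the complete split graphs $CS_{(2,n)}$, and that it is not optimal on a split graph with four vertices. They closed by asking which structural properties of a graph make it succeed or fail.

When the greedy strategy fails, a better rule of the same kind might still succeed. What makes the greedy strategy simple is that it only compares weights. We call a deterministic strategy \emph{ordinal} if it uses nothing but the graph, the ranking of the vertices by weight, and the previous moves. The term comes from ordinal approximation algorithms, as in \citet{as}.

Our main result, Theorem~\ref{thm:main}, decides for every hereditary class whether ordinal strategies can secure a fixed positive fraction of the gold on its connected graphs of even order. They cannot if the class contains all members of one of the four families of Section~\ref{sec:families}. In every other class they can, and there is also an ordinal strategy that falls short of half of the gold by at most a constant times the largest weight. The two guarantees come from two variants of the greedy strategy, neither of which depends on the class.

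We complement this with two shorter results. The plain greedy strategy is optimal up to a constant times the largest weight on a hereditary class exactly when the class omits a path, a clique corona and a subdivided star (Theorem~\ref{thm:greedy}). On split graphs of even order with no induced corona of $K_{k+1}$, the best ordinal guarantee is exactly $1/(k+1)$, and for $k\ge3$ the best unrestricted guarantee is exactly $1/k$ (Theorem~\ref{thm:split}).

Several ingredients come from earlier work. Reducing weights to their level sets is standard in the analysis of greedy algorithms \citep{edmonds}. The clique coronas are the examples of \citet{mw12}. Using parity to avoid uncovering a valuable vertex is a device of \citet{cibulka}, and a ``careful greedy'' tactic for a geometric grabbing game appears in \citet{dn}. The layered domination in Lemma~\ref{lem:layers} is a known Ramsey-type technique; see \citet{furuya} and, for cut vertices, \citet{sun}. The main difficulty here is that our classes allow unboundedly many cut vertices, and Bob can change how they are attached as the game goes on.

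Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:greedy} begins with the counterexamples, continues with graphs that have few cut vertices, and ends with the main theorem. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Graphs are finite and simple. A graph is \emph{even} if it has an even number of vertices, and a class is \emph{hereditary} if it is closed under induced subgraphs. No vertex is adjacent to itself. We write $\Ram(i,j)$ for the least number of vertices that forces a clique of size $i$ or an independent set of size $j$.

For a connected graph $A$, let $\Cut(A)$ be its set of cut vertices. The other vertices are \emph{feasible} in $A$. If $A$ has at least two vertices, then at least two are feasible. If $y\in\Cut(A)$, then each component of $A-y$ contains a vertex feasible in $A$, namely one farthest from $y$. The graph that remains at a given moment of the game is the \emph{position}.

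A feasible vertex $x$ \emph{releases} $y$ in $A$ if $y\in\Cut(A)\setminus\Cut(A-x)$. This happens precisely when $A-y$ has exactly two components and one of them is $\{x\}$. In particular, $x$ is then a leaf with neighbor $y$. If $A$ is even, two different vertices cannot release the same vertex, since this would force $|V(A)|=3$.

Weights are non-negative reals, with sum $w(G)$ and maximum $\wmax$. A \emph{ranking} is a linear order $v_1\succ\dots\succ v_n$ of $V(G)$, and $w$ is \emph{compatible} with it if $w(v_1)\ge\dots\ge w(v_n)$. We set $W_m=\{v_1,\dots,v_m\}$. An ordinal strategy is given $G$ and a ranking compatible with the weights, but not the weights themselves. The greedy strategy takes the highest-ranked feasible vertex. A strategy \emph{secures} an amount if it collects at least that amount however the opponent plays.

\begin{lemma}[Levels]\label{lem:levels}
If a player takes at least $\alpha m-\kappa$ vertices of $W_m$ for every $m$, then that player collects at least $\alpha\,w(G)-\kappa\,\wmax$ for every compatible $w$.
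\end{lemma}

\begin{proof}
Put $\delta_m=w(v_m)-w(v_{m+1})\ge0$, where $w(v_{n+1})=0$. A player with $g_m$ vertices of $W_m$ collects $\sum_m\delta_mg_m$. Moreover, $\sum_m m\delta_m=w(G)$ and $\sum_m\delta_m=\wmax$.
\end{proof}

Our counterexamples use the weight function that is $1$ on some $W_m$ and $0$ elsewhere. Zeros and ties are inessential. Replacing $w(v_i)$ by $Nw(v_i)+n+1-i$ gives distinct positive integers, does not affect ordinal play, and changes the shares by an amount that tends to zero as $N$ grows.

\begin{lemma}[Pendant Vertices]\label{lem:pendant}
Let $B$ be a connected induced subgraph of a connected graph $A$, with $|V(B)|\ge2$. Let $Y\subseteq\Cut(A)$ be a set of feasible vertices of $B$. Then $B$ extends to an induced subgraph of $A$ that consists of $B$ and one new leaf $y^*$ attached to each $y\in Y$.
\end{lemma}

\begin{proof}
For $y\in Y$, the graph $B-y$ lies in one component of $A-y$. Choose another component $C_y$ and a neighbor $y^*$ of $y$ in it. The only neighbor of $y^*$ in $B$ is $y$. For $z\in Y\setminus\{y\}$, the set $V(C_y)\cup\{y\}$ is connected and avoids $z$, so it lies in the component of $A-z$ that contains $B-z$. Hence $y^*$ and $z^*$ are distinct and non-adjacent.
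\end{proof}

\subsection{The Four Families}\label{sec:families}

The path on $t$ vertices is $P_t$. The \emph{corona} $H^*$ is obtained from $H$ by attaching a new leaf to every vertex. The \emph{spider} $S_t$ consists of a center and $t$ legs of length two, each with a middle vertex and a leaf. Adding one more leg, of length three, gives the even tree $S_t^+$. The four families are
\[
P_t,\qquad K_t^*,\qquad K_{t,t}^*,\qquad S_t^+\qquad(t\ge1).
\]
A graph is \emph{$t$-tame} if none of these four graphs is an induced subgraph of it. Each family is a chain under induced subgraphs. Thus a hereditary class either consists of $t$-tame graphs for some $t$, or contains an entire family. No family is redundant, since the induced subgraphs of one family omit a member of each of the other three.

\section{Greedy and Ordinal Approaches}\label{sec:greedy}

\subsection{Counterexamples for Ordinal Strategies}

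\begin{lemma}[Obstructions]\label{lem:obstructions}
Let $n\ge2$ and let $G$ be $P_{2n}$, $K_n^*$, $S_n^+$ or $K_{n,n^2}^*$. There is a ranking of $G$ such that every ordinal strategy of Alice collects at most $w(G)/n$, for some compatible $w\ne0$ and some play of Bob. For the first three graphs, it collects at most $w(G)/(n+1)$.
\end{lemma}

\begin{proof}
For the first three graphs, fix a leaf $r$ with neighbor $p$. In $S_n^+$, let $r$ be the end of the long leg. Divide the other vertices into ordered pairs $(x,y)$ as follows. In $P_{2n}$, pair consecutive vertices, starting from the end opposite to $r$. In $K_n^*$, pair each leaf $x$ with its neighbor $y$. In $S_n^+$, do the same on the short legs, and pair the center $x$ with its neighbor $y$ on the long leg. Rank $p$ first, then $r$ and all the $y$'s, and then all the $x$'s.

Bob answers each $x$ with its partner. While Alice has taken only $x$'s and more than two vertices remain, each of her options is either $r$, which releases $p$, or an $x$ that releases its partner. If she takes $r$ in such a position, Bob takes $p$, and she has no vertex of $W_1$. Otherwise she ends with only one vertex of $W_m$, where $m=|V(G)|/2+1\ge n+1$.

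In $K_{n,n^2}^*$, rank the side of size $n$ first, the side of size $n^2$ next, and the leaves last. While both sides have at least two vertices, Alice must take a leaf, and Bob takes its neighbor. Eventually Bob owns all but one vertex of some side. Alice then gets at most one vertex of $W_n$, or at most $n+1$ vertices of $W_{n+n^2}$.

In each case, let $w$ be the indicator of the set $W_m$ that we found.
\end{proof}

\subsection{Graphs with Few Cut Vertices}

\citet{sun} proved that for each $t$ there is a bound on the number of cut vertices of a connected graph with no induced $P_t$, $K_t^*$ or $S_t$. This also follows from Lemma~\ref{lem:layers} below.

\begin{theorem}[The Plain Greedy Strategy]\label{thm:greedy}
For a hereditary class $\C$, the following are equivalent.
\begin{enumerate}
\item[(i)] For some constant $\kappa$, on every weighted connected graph in $\C$, of either parity, the greedy strategy secures Alice's optimal gain minus $\kappa\,\wmax$.
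\item[(ii)] For some $t$, none of $P_t$, $K_t^*$, $S_t$ belongs to $\C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (ii), there is a $k$ such that every position has at most $k$ cut vertices. A greedy player takes vertices of $W_m$ until all remaining ones are cut vertices, and so gets at least $(m-k-1)/2$ of them. By Lemma~\ref{lem:levels}, either player secures $\frac12(w(G)-(k+1)\wmax)$ in this way. Applying this to Bob bounds Alice's optimal gain by $\frac12(w(G)+(k+1)\wmax)$. So (i) holds with $\kappa=k+1$.

If (ii) fails, then $\C$ contains one of the following graphs for all $n\ge2$, each with a distinguished vertex $z$:
\begin{itemize}
\item the path $u_1\dots u_{2n+2}$ with $z=u_{2n+2}$, and weight $1$ on $u_2,u_4,\dots,u_{2n}$;
\item the spider $S_n$ with an extra leaf $z$ at its center, and weight $1$ on the middle vertices;
\item $K_n^*$ with an extra clique vertex $z$ that has no leaf, and weight $1$ on the other clique vertices.
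\end{itemize}
All other weights are $0$, and $z$ is ranked last. In each of her first $n$ turns, greedy Alice releases a vertex of weight $1$ and Bob takes it, so she collects nothing. The first two graphs are even trees, on which she can secure $n/2$ \citep{seacrest}. On the third she secures $n-1$ by taking $z$ and then answering each leaf with its neighbor.
\end{proof}

The next proof introduces the simplest repair of the greedy strategy, which is to protect one valuable vertex.

\begin{theorem}[Split Graphs]\label{thm:split}
Let $k\ge1$, and let $G$ be a connected even split graph with no induced $K_{k+1}^*$. Alice has an ordinal strategy that secures $w(G)/(k+1)$. If $k\ge3$, she secures $w(G)/k$ with optimal play. Both constants are best possible for $G=K_k^*$.
\end{theorem}

\begin{proof}
The cut vertices of a connected split graph lie in its clique, and each of them has a neighboring leaf in the independent set. Hence every position has at most $k$ cut vertices.

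In the strategy $\Sigma$, Alice's \emph{target} is the highest-ranked remaining vertex. She takes the target if it is feasible. Otherwise she takes the highest-ranked feasible vertex that does not release it, which exists because the position is even. Thus she obtains each of her targets. The strategy $\Sigma_p$ is the same, except that the target is $p$ until she has taken $p$. Note that $\Sigma=\Sigma_{v_1}$.

Suppose that $p\in W_m$ and that $\Sigma_p$ takes $g\ge1$ vertices of $W_m$. If Alice never plays outside $W_m$ while a vertex of $W_m$ remains, then $m\le2g$. Otherwise, suppose that she first does so after $a$ moves of her own. Every remaining vertex of $W_m$ is then a cut vertex or the one vertex that releases the target, and the target lies in $W_m$. So $m\le2a+k+1$ and $g\ge a+1$. In both cases,
\begin{equation}\label{eq:split}
m\le 2g+k-1\le(k+1)g.
\end{equation}
Lemma~\ref{lem:levels}, applied to $\Sigma$, gives the first claim.

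Let $k\ge3$. By \eqref{eq:split}, we have $m\le kg$ unless $g=1$ and $m=k+1$, which forces $a=0$. So $\Sigma$ secures $w(G)/k$ unless $W_{k+1}$ consists of $k$ cut vertices of $G$ and a leaf $x$ that releases $v_1$. In that case, consider one play of $\Sigma_p$ for each of the $k$ cut vertices $p$. For $m\ge k+2$, Alice takes at least $m/k$ vertices of $W_m$ in each play. Every vertex of $W_{k+1}$ is hers in at least one play, since $\Sigma_p$ takes $p$, and opens with $x$ when $p\ne v_1$. Summed over the $k$ plays, she therefore takes at least $m$ vertices of $W_m$ for every $m$. As in Lemma~\ref{lem:levels}, her gains add up to at least $w(G)$, whatever Bob does. So one of the $k$ strategies secures $w(G)/k$.

The constant $1/(k+1)$ is best possible by Lemma~\ref{lem:obstructions} when $k\ge2$, and by equal weights on $K_1^*=K_2$ when $k=1$. For $1/k$, put weight $1$ on the clique of $K_k^*$ and $0$ on the leaves, and let Bob answer each leaf with its neighbor.
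\end{proof}

The case $k=1$ covers all threshold graphs, and in particular all complete split graphs. It extends the corollary of \citet{brandao} that Alice does not lose on even $CS_{(2,n)}$.

\subsection{Tame Graphs}

Tame graphs can have arbitrarily many cut vertices, so Alice may have to protect many vertices at once. Throughout this subsection $t\ge3$ is fixed, and all constants depend only on $t$. Put $\beta=\Ram(t,t)$ and $M=\beta t$.

\subsubsection{Structural Lemmas}

In the next four lemmas, $A$ is a connected $t$-tame graph.

\begin{lemma}[Bicliques]\label{lem:biclique}
There are no two disjoint sets of $\beta$ cut vertices of $A$ with all edges between them present.
\end{lemma}

\begin{proof}
Otherwise some cut vertices induce $K_t$ or $K_{t,t}$. Neither graph has a cut vertex, so Lemma~\ref{lem:pendant} gives an induced $K_t^*$ or $K_{t,t}^*$.
\end{proof}

\begin{lemma}[Layers]\label{lem:layers}
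There is a constant $f$ with the following property. Let $u\in V(A)$, and let $L_j$ be the set of vertices at distance $j$ from $u$. If $d\ge1$ and $L_d$ contains at least $f$ cut vertices, then $d\le3$. Moreover, $A$ has an induced $S_M$ whose center is in $L_{d-1}$, whose middle vertices are cut vertices in $L_d$, and whose leaves are in $L_{d+1}$.
\end{lemma}

\begin{proof}
Define $\omega_0=2$, $\omega_{i+1}=\Ram(\omega_i,t)$, $\omega=\omega_t$, $h=\Ram(\omega,\Ram(\omega,M))$ and $f=h^t$. Shortest paths are induced, so $d\le t-2$.

Let $D_d=L_d\cap\Cut(A)$. Apply Lemma~\ref{lem:pendant} to the subgraph induced by $L_0\cup\dots\cup L_{d-1}\cup D_d$, with $Y=D_d$. This gives an independent set $D_{d+1}=\{y^*:y\in D_d\}$, which lies in $L_{d+1}$. For $j=d,\dots,1$, choose a minimal set $D_{j-1}\subseteq L_{j-1}$ that contains a neighbor of every vertex of $D_j$. For $0\le j\le d$, each $v\in D_j$ then has a \emph{private neighbor} $\pi(v)\in D_{j+1}$, whose only neighbor in $D_j$ is $v$.

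By induction on $i$, the set $D_{d+1-i}$ has no clique of size $\omega_i$. Indeed, if $D_{d-i}$ had a clique of size $\omega_{i+1}$, then $t$ of its private neighbors would be independent, giving an induced $K_t^*$. So no $D_j$ has a clique of size $\omega$.

Since $|D_0|=1$ and $|D_d|\ge h^d$, for some $j\in\{1,\dots,d\}$ a vertex $q\in D_{j-1}$ has at least $h$ neighbors in $D_j$. By the choice of $h$, these include independent vertices $y_1,\dots,y_M$ whose private neighbors are independent as well. Together with $q$, they induce $S_M$.

If $j<d$, then adding $\pi(\pi(y_1))$ gives an induced $S_{M-1}^+$, which is impossible since $M>t$. So $j=d$. If $d\ge4$, the next three vertices on a shortest path from $q$ to $u$ give an induced $S_M^+$. So $d\le3$.
\end{proof}

Put $\kappa_0=tf+1$. A vertex $c$ is a \emph{hub} of $A$ if at most $\kappa_0$ cut vertices of $A$ are non-adjacent to $c$. If $c$ is a cut vertex, it counts as one of them.

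\begin{lemma}[Hubs]\label{lem:hubs}
\leavevmode
\begin{enumerate}
\item[(i)] If $u$ is a leaf of $A$ whose neighbor has exactly one other neighbor $c$, then $c$ is a hub.
\item[(ii)] If $|V(A)|\ge3$ and every feasible vertex is a leaf, then $A$ has a hub.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(i)} Apart from $c$, every cut vertex non-adjacent to $c$ is at distance at least $4$ from $u$. By Lemma~\ref{lem:layers}, there are at most $tf$ of these.

\textbf{(ii)} Choose $c\in\Cut(A)$ with as many neighbors in $\Cut(A)$ as possible, and suppose that $c$ is not a hub. Then some layer $L_d$ around $c$, with $d\ge2$, has at least $f$ cut vertices. Lemma~\ref{lem:layers} gives $d\in\{2,3\}$ and a spider with center $q\in L_{d-1}$ and middle vertices $y_1,\dots,y_M$.

If $d=3$, the spider and a shortest path from $q$ to $c$ induce a tree in which $c$ is a leaf. Attaching $c^*$ by Lemma~\ref{lem:pendant} gives an induced $S_M^+$, a contradiction.

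If $d=2$, then $q$ is a neighbor of $c$. It is not a leaf, so it is a cut vertex. The closed neighborhood $N[q]$ contains $M$ cut vertices outside $N[c]$. By the choice of $c$, the set $N[c]$ contains at least $M$ cut vertices outside $N[q]$. Fix $\beta$ of them, and note that they lie in $L_1$. If each were non-adjacent to fewer than $t$ of the $y_i$, then at least $M-\beta(t-1)=\beta$ of the $y_i$ would be adjacent to all of them, contrary to Lemma~\ref{lem:biclique}. So one of them, say $z$, is non-adjacent to $t$ of the $y_i$. These $t$ legs and the path $qcz$ induce a tree in which $z$ is a leaf. Attaching $z^*$ gives an induced $S_t^+$, again a contradiction.
\end{proof}

Put $\kappa_1=(2\beta+2)\kappa_0+\beta$.

\begin{lemma}[Sequences]\label{lem:sequence}
Let $y_1,\dots,y_N$ be distinct cut vertices of $A$. Let $c_1,\dots,c_N$ be vertices of a graph that contains $A$ as an induced subgraph, with $|\{c_1,\dots,c_N\}\setminus\Cut(A)|\le2$. Suppose that each $c_i$ is non-adjacent to $y_i$, and is non-adjacent to at most $\kappa_0$ of $y_i,\dots,y_N$. Then $N<\kappa_1$.
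\end{lemma}

\begin{proof}
Suppose that $N\ge\kappa_1$. A vertex occurs at most $\kappa_0$ times among the $c_i$, by the hypothesis at its first occurrence. So the first $(\beta+2)\kappa_0$ of the $c_i$ include $\beta$ distinct cut vertices of $A$. Among the next $\beta\kappa_0+\beta$ vertices $y_j$, at least $\beta$ are adjacent to all of them. This contradicts Lemma~\ref{lem:biclique}.
\end{proof}

\subsubsection{Lemmas on Two Greedy Variants}

We define two ordinal strategies for Alice on a connected even graph $G$. The \emph{guarded strategy} protects the top vertex $p=v_1$ at any cost. The \emph{cautious strategy} follows the same rules with no protected vertex, and for it every mention of $p$ is to be ignored.

Let $R$ be the position at one of Alice's turns, so that $R$ is even. If some vertex $r$ releases $p$ in $R$, we call $r$ the \emph{reserve} and put $A=R-p-r$. Otherwise there is no reserve and $A=R$. We call $A$ the \emph{arena}. It is non-empty, connected and even. A leaf $v$ of $A$ is \emph{extendable} if some vertex of $G$ outside $A$, possibly one already taken, has $v$ as its only neighbor in $A$. A vertex $v$ of $A$ is
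\begin{itemize}
\item \emph{locked} if $v\in\Cut(R)$, or if $v\in\Cut(A)$ and there is a reserve $r\succ v$;
\item \emph{blocked} if it is not locked, is a non-extendable leaf of $A$, and releases a higher-ranked vertex in $R$ or in $A$;
\item \emph{admissible} if it is neither locked nor blocked.
\end{itemize}
Alice moves as follows.

\smallskip
\noindent\textbf{Rule 1.} If there is an admissible vertex, take the highest-ranked one.

\smallskip
\noindent\textbf{Rule 2.} Otherwise, consider the pairs $(v,c)$ in which $v$ is blocked and $c\in V(A)$ is non-adjacent to the neighbor of $v$ in $A$ (so $c$ may be that neighbor). Choose a pair in which $c$ has as many neighbors in $\Cut(A)$ as possible, breaking ties by the ranking, and take $v$.

\smallskip
Both rules can be carried out in polynomial time, and neither refers to $t$.

\smallskip
\noindent\textbf{Example.} Let $G=CS_{(2,n)}^*$ with $n\ge3$. Here $CS_{(2,n)}$ has adjacent centers $a,b$, both joined to the independent vertices $i_1,\dots,i_n$. This graph is $6$-tame and has $n+2$ cut vertices. Rank $a,b,i_1,\dots,i_n$ first, and rank the leaves $a',b'$ of the centers last. The greedy strategy lets Bob take every $i_j$. For the guarded strategy, $a'$ is the reserve and all other leaves are blocked. Rule~2 chooses $(b',b)$ and so offers $b$ to Bob. If he takes it, Alice takes $a'$, and she goes on to collect $a$ and all but two of the $i_j$.

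\smallskip
One vertex needs separate treatment. Call a turn \emph{narrow} if there is a reserve $r$ and $p$ has exactly one neighbor $s$ in $A$. From then on $p$ has no neighbors besides $s$ and the leaf $r$, and $r$ cannot belong to an arena that omits $p$. Hence $s$ is the same vertex at all narrow turns of a play. If no turn is narrow, mentions of $s$ are to be ignored.

\begin{lemma}[Basic Properties]\label{lem:basic}
The following hold at each of Alice's turns.
\begin{enumerate}
\item[(i)] Every locked vertex is in $\Cut(A)$, except possibly $s$ at a narrow turn.
\item[(ii)] If $v\in V(A)$ releases $y$ in $R$ or in $A$, then $v$ is a leaf of $A$ with neighbor $y$. Moreover, $y\ne p$ and $y\in\Cut(A)\cup\{s\}$.
\item[(iii)] Distinct blocked vertices have distinct neighbors in $A$.
\item[(iv)] The rules select a feasible vertex of $R$.
\end{enumerate}
In addition, the guarded strategy always obtains $p$.
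\end{lemma}

\begin{proof}
\textbf{(i)} This is clear if $A=R$. Otherwise, if $A-y$ is connected and contains a neighbor of $p$, then $R-y$ is connected.

\textbf{(ii)} Since $A$ is connected and has at least two vertices, a leaf of $R$ that lies in $A$ has its neighbor in $A$. So $y\in V(A)$, and (i) gives $y\in\Cut(A)\cup\{s\}$. If there is a reserve, then $p\notin V(A)$. If there is none, then $A=R$ and nothing releases $p$.

\textbf{(iii)} If two leaves of the even graph $A$ share a neighbor $y$, then $A-y$ has at least three components. So neither releases $y$ in $A$, and at most one releases $y$ in $R$.

\textbf{(iv)} The arena has two feasible vertices, and by (i) one of them is not locked. So there is an admissible or a blocked vertex, and one of the rules applies. The selected vertex is not locked, so it is feasible in $R$.

By (ii), the guarded strategy never releases $p$. If $p$ is feasible at Alice's turn, then it is admissible and she takes it. Hence Bob can never take $p$.
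\end{proof}

From now on $G$ is $t$-tame, and Alice follows either strategy. We say that she \emph{concedes} $y$ at a turn if the vertex she takes is ranked below $y$ and releases $y$ in $R$ or in $A$.

\begin{lemma}[One Concession]\label{lem:one}
If Alice concedes $y\ne s$, then $y\in\Cut(A)$ and $A$ has a hub $c$ non-adjacent to $y$. If she uses Rule~1, one can take $c=y$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(ii) we have $y\in\Cut(A)$, so $|V(A)|\ge4$.

Under Rule~1, the leaf she takes is not blocked, so it is extendable by some vertex $u$. By Lemma~\ref{lem:hubs}(i), $y$ is a hub of the subgraph induced by $V(A)\cup\{u\}$. Attaching a leaf preserves cut vertices, so $y$ is a hub of $A$.

Under Rule~2, we first find a hub $c$ such that every feasible vertex of $A$ other than $c$ is blocked. If the turn is not narrow, all feasible vertices of $A$ are blocked leaves, and Lemma~\ref{lem:hubs}(ii) supplies $c$. If it is narrow, take $c=s$. This is a hub of $R$ by Lemma~\ref{lem:hubs}(i) applied to the reserve. It is then a hub of $A$, because $R$ is $A$ with a pendant path and so $\Cut(A)\subseteq\Cut(R)$.

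Suppose that the neighbor of every blocked leaf other than $c$ is adjacent to $c$. Sending each such leaf to its neighbor defines a map
\[
V(A)\setminus(\Cut(A)\cup\{c\})\longrightarrow\Cut(A)\setminus\{c\},
\]
which is injective by Lemma~\ref{lem:basic}(iii). To see that it is surjective, let $z\in\Cut(A)\setminus\{c\}$. A component of $A-z$ that avoids $c$ contains a feasible vertex of $A$, which is a blocked leaf. Its neighbor is adjacent to $c$, so it lies outside that component and must be $z$. Hence $|V(A)|$ is odd, a contradiction.

So some pair considered by Rule~2 has a hub as its second entry. By maximality, so does the chosen pair.
\end{proof}

Fix a play and an integer $m$, and write $W=W_m$. A turn of Alice is \emph{idle} if no vertex of $W$ is admissible. At every other turn she takes a vertex of $W$. If at an idle turn her move releases a vertex of $W$, in $R$ or in $A$, then she concedes that vertex. Indeed, under Rule~1 she plays outside $W$, and under Rule~2 she plays a blocked leaf.

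We divide the idle turns into two \emph{stages}, either of which may be empty. The second stage begins with the first idle turn that has no reserve, and it contains all later idle turns. The idle turns before it form the first stage.

\begin{lemma}[Stages]\label{lem:stages}
Let $A_0$ be the arena at the first turn of a stage.
\begin{enumerate}
\item[(i)] Every arena of the stage is an induced subgraph of $A_0$.
\item[(ii)] No vertex of $\Cut(A_0)$ is blocked at a turn of the stage.
\item[(iii)] A vertex of $W\setminus\{s\}$ that is blocked at some turn of the stage is blocked at its first turn.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(i)} In the second stage, $A_0$ is the whole position. In the first stage, every arena omits $p$. It therefore also omits the reserve of the first turn, which has no other remaining neighbor.

\textbf{(ii)} If such a vertex is a leaf of an arena of the stage, it is extendable by (i) and Lemma~\ref{lem:pendant}.

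\textbf{(iii)} The vertex lies in $A_0$ by (i). At the first turn it is not admissible, since that turn is idle. It is not locked either, by (ii) and Lemma~\ref{lem:basic}(i).
\end{proof}

Put $\kappa_2=4(\kappa_1+\kappa_0+2)+1$.

\begin{lemma}[Few Concessions]\label{lem:few}
Alice concedes at most $\kappa_2$ distinct vertices of $W$ at idle turns.
\end{lemma}

\begin{proof}
Fix a stage and a rule. Let $y_1,\dots,y_N$ be the distinct vertices of $W\setminus\{s\}$ conceded in that stage under that rule, in the order of their first such concession. It suffices to show that $N\le\kappa_1+\kappa_0+2$. Let $R_i$ and $A_i$ be the position and the arena at the concession of $y_i$, and let $c_i$ be the hub given by Lemma~\ref{lem:one}.

We claim that $y_j\in\Cut(A_i)$ whenever $i\le j$. The vertex $y_j$ is a cut vertex of $A_j$, so it has at least two neighbors in $R_i$, and also in the first arena of the stage. Hence at the turn of $A_i$ it is not the reserve, and by Lemma~\ref{lem:stages}(iii) it is not blocked. It is not $p$, and it is not admissible because the turn is idle. So it is locked, and the claim follows from Lemma~\ref{lem:basic}(i).

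Thus all the $y_j$ are cut vertices of $A_1$. Each $c_i$ is non-adjacent to $y_i$, and is non-adjacent to at most $\kappa_0$ of $y_i,\dots,y_N$. Under Rule~1 we have $c_i=y_i$, and Lemma~\ref{lem:sequence} gives $N<\kappa_1$.

Under Rule~2, every vertex of $R_1$ outside $\Cut(A_1)\cup\{p,s\}$ is the reserve or a leaf of $A_1$, so it has degree at most two in $R_1$. For $i\le N-\kappa_0-2$, the vertex $c_i$ has at least three neighbors among the $y_j$. Therefore $c_i\in\Cut(A_1)\cup\{p,s\}$. Lemma~\ref{lem:sequence}, applied to these indices, gives $N-\kappa_0-2<\kappa_1$.
\end{proof}

\subsubsection{Main Theorem}

\begin{theorem}[Dichotomy for Ordinal Strategies]\label{thm:main}
Let $\C$ be a hereditary class of graphs.
\begin{enumerate}
\item[(a)] Suppose that, for some $t$, none of $P_t$, $K_t^*$, $K_{t,t}^*$, $S_t^+$ belongs to $\C$. Then there are constants $\alpha>0$ and $\kappa$, depending only on $t$, such that on every weighted connected even graph $G\in\C$ the guarded strategy secures $\alpha\,w(G)$ and the cautious strategy secures $\frac12w(G)-\kappa\,\wmax$.
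\item[(b)] Otherwise, for every $\varepsilon>0$ there are a connected even graph $G\in\C$ and a ranking such that no ordinal strategy of Alice secures $\varepsilon\,w(G)$ for all compatible weights.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (b), $\C$ contains one of the four families entirely. Since $K_{n,n^2}^*$ is an induced subgraph of $K_{n^2,n^2}^*$, Lemma~\ref{lem:obstructions} applies.

In case (a) we may assume $t\ge3$. Fix a play and a set $W=W_m$, and let $g$ be the number of vertices of $W$ that Alice takes. By Lemma~\ref{lem:levels}, it is enough to prove that $g\ge m/(4\kappa_2+16)$ for the guarded strategy, and that $g\ge m/2-\kappa_1-\kappa_2$ for the cautious strategy.

\medskip
\textbf{Part 1: the guarded strategy.}
Call $y\in W$ \emph{lost} if Bob takes it, and Alice takes a vertex of $W$ neither in the move just before nor in the move just after. If $\ell$ vertices are lost, then $m\le3g+\ell$.

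Let $y$ be lost. The preceding turn of Alice is idle. Let $R$ and $A$ be its position and arena, and let $v\notin W$ be her move. We claim that $y$ is blocked or conceded at that turn.

If $y\in\Cut(R)$, then $v$ releases it, so it is conceded. Suppose that $y\notin\Cut(R)$ and that $y$ is not blocked. Since $y\ne p$, there is a reserve $r$, and either $y=r$, or $r\succ y$ and $y\in\Cut(A)$. In both cases $r\in W$, so $r\succ v$. As $v$ is not locked, $A-v$ is connected.
\begin{itemize}
\item If $y=r$, then $p$ is feasible after Bob's move. Alice takes $p\in W$ next, which is a contradiction.
\item If $y\in\Cut(A)$ and $v$ does not release $y$ in $A$, then $A-v-y$ is disconnected. Deleting $p$ from the next position leaves at least three components. So there is no reserve, and the leaf $r$ releases nothing. Thus $r\in W$ is admissible at Alice's next turn, which is again a contradiction.
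\end{itemize}
Hence $v$ releases $y$ in $A$, and the claim is proved.

For $i=1,2$, let $B_i$ be the set of lost vertices other than $s$ whose preceding turn belongs to stage $i$ and which are blocked at that turn. The claim and Lemma~\ref{lem:few} give
\[
\ell\le|B_1|+|B_2|+\kappa_2+1.
\]
By Lemma~\ref{lem:stages}(iii), the vertices of $B_i$ are all blocked at the first turn of stage $i$. Their neighbors in the arena of that turn are distinct, and they lie in $W$ because they are ranked higher. Each of these neighbors is $s$ or a cut vertex of that arena, so by Lemma~\ref{lem:stages}(ii) none is in $B_i$. For $i=2$ none is in $B_1$ either, since $B_1$ has already been removed. Therefore
\[
2|B_1|\le m\qquad\text{and}\qquad|B_1|+2|B_2|\le m,
\]
and so $|B_1|+|B_2|\le3m/4$. It follows that $m/4\le3g+\kappa_2+1$. Alice obtains $p$, so $g\ge1$ and $m\le(4\kappa_2+16)g$.

\medskip
\textbf{Part 2: the cautious strategy.}
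Now the arena is always the whole position. If no turn is idle, then $g=|V(G)|/2\ge m/2$. Otherwise, let $R_0$ be the position at the first idle turn, and let $Y=W\cap\Cut(R_0)$. Before this turn Alice has taken at least half of $W\setminus V(R_0)$. The vertices of $W\cap V(R_0)$ outside $Y$ are blocked and release distinct vertices of $Y$, so $|Y|\ge|W\cap V(R_0)|/2$. It remains to show that, from $R_0$ on, Alice takes at least $|Y|-\kappa_1-\kappa_2$ vertices of $W$. We consider only this part of the play.

By Lemma~\ref{lem:pendant}, a vertex of $Y$ that becomes a leaf is extendable. Hence a vertex of $Y$ is admissible whenever it is feasible at Alice's turn.

Call $y\in Y$ \emph{exceptional} if it is released by Alice's move at an idle turn, or by a move of either player that takes a vertex of $Y$. By Lemma~\ref{lem:few}, there are at most $\kappa_2$ vertices of the first kind.

Let $y_1,\dots,y_N$ be those of the second kind, in the order of their first such release, with $y_i$ released by $x_i\in Y$ in the position $R_i$. Using Lemma~\ref{lem:pendant} inside $R_0$, attach a leaf to each vertex of $Y$ that is feasible in $R_i$. In the resulting induced subgraph of $G$, all vertices of $Y\cap V(R_i)$ are cut vertices, and the only neighbors of $x_i$ are $x_i^*$ and $y_i$. By Lemma~\ref{lem:hubs}(i), $y_i$ is non-adjacent to at most $\kappa_0$ of $y_i,\dots,y_N$. Lemma~\ref{lem:sequence}, applied to $R_0$ with $c_i=y_i$, gives $N<\kappa_1$. So at most $\kappa_1+\kappa_2$ vertices are exceptional.

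Alice's moves at idle turns divide the other moves into runs of consecutive moves. Each run begins and ends with a move of Bob. A run of $2j+1$ moves contains $j$ moves of Alice, and each of them takes a vertex of $W$.

To each non-exceptional $y\in Y$ assign two moves: the move that takes $y$, and the last move that releases $y$. The release is not made at an idle turn. After it, $y$ stays feasible until it is taken, so no turn in that interval is idle. Hence the two moves lie in the same run. All the assigned moves are distinct, because a move releases at most one vertex, and a move that takes a vertex of $Y$ releases no non-exceptional vertex of $Y$. A run of $2j+1$ moves therefore accounts for at most $j$ non-exceptional vertices. Summing over the runs, Alice takes at least $|Y|-\kappa_1-\kappa_2$ vertices of $W$.
\end{proof}

For classes that omit a clique corona, the theorem also decides when ordinal play approximates optimal play.

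\begin{corollary}\label{cor:ratio}
Let $\C$ be a hereditary class that omits some $K_k^*$, for instance a class of bounded clique number. Ordinal strategies secure a fixed positive fraction of Alice's optimal gain on all weighted connected even graphs in $\C$ if and only if, for some $t$, none of $P_t$, $K_{t,t}^*$, $S_t^+$ belongs to $\C$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}(a). For necessity, Alice secures half of the gold on every even tree \citep{seacrest}, and on every even graph obtained from a complete bipartite graph by attaching trees to its vertices \citep{eem}. So on $P_{2n}$, $S_n^+$ and $K_{n,n^2}^*$, Lemma~\ref{lem:obstructions} limits every ordinal strategy to a fraction $2/n$ of her optimal gain.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Paths and split graphs, on which \citet{brandao} noted that the greedy strategy fails, supply two of the four families that defeat every ordinal strategy. Biclique coronas and the trees $S_t^+$ complete the list. On the even graphs of a hereditary class that omits a member of each family, comparisons alone give Alice a positive share, and they can bring her to within a constant multiple of $\wmax$ of half of the gold.

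Three questions remain open. (i) The two guarantees of Theorem~\ref{thm:main}(a) come from different strategies, and our constants come from iterated Ramsey numbers. Can one strategy give both guarantees, and with what constants? (ii) Does Alice secure half of the gold, with optimal play, on every connected even split graph with no induced $K_3^*$? This is the case $k=2$ of Theorem~\ref{thm:split}, for which we prove only $1/3$. (iii) Our lower bounds concern deterministic strategies. What are the obstructions when Alice may also randomize?

\begin{thebibliography}{99}

\bibitem[Anshelevich and Sekar(2016)]{as}
E.~Anshelevich and S.~Sekar.
Blind, greedy, and random: algorithms for matching and clustering using only ordinal information.
In \emph{Proceedings of AAAI}, 2016.

\bibitem[Boriboon and Kittipassorn(2020)]{bk}
S.~Boriboon and T.~Kittipassorn.
The graph grabbing game on blow-ups of trees and cycles.
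arXiv:2007.11805, 2020.

\bibitem[Brand\~ao et~al.(2026)]{brandao}
H.~M. de~Lucas Brand\~ao, H.~Coelho da Silva, and J.~R. Nascimento.
Greedy approaches for Gold Grabbing on subclasses of split graphs.
arXiv:2608.12053, 2026.

\bibitem[Cibulka et~al.(2013)]{cibulka}
J.~Cibulka, J.~Kyn\v{c}l, V.~M\'esz\'aros, R.~Stola\v{r}, and P.~Valtr.
Graph sharing games: complexity and connectivity.
\emph{Theoretical Computer Science}, 494:49--62, 2013.

\bibitem[Dvorak and Nicholson(2021)]{dn}
M.~Dvorak and S.~Nicholson.
Massively winning configurations in the convex grabbing game on the plane.
arXiv:2106.11247, 2021.

\bibitem[Edmonds(1971)]{edmonds}
J.~Edmonds.
Matroids and the greedy algorithm.
\emph{Mathematical Programming}, 1:127--136, 1971.

\bibitem[Egawa et~al.(2018)]{eem}
Y.~Egawa, H.~Enomoto, and N.~Matsumoto.
The graph grabbing game on $K_{m,n}$-trees.
\emph{Discrete Mathematics}, 341(6):1555--1560, 2018.

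\bibitem[Eoh and Choi(2019)]{eoh}
S.~Eoh and J.~Choi.
The graph grabbing game on $\{0,1\}$-weighted graphs.
\emph{Results in Applied Mathematics}, 3:100028, 2019.

\bibitem[Furuya(2018)]{furuya}
M.~Furuya.
Forbidden subgraphs for constant domination number.
arXiv:1803.03913, 2018.

\bibitem[Hollom(2023)]{hollom}
L.~Hollom.
On conjectures concerning the graph grabbing game.
arXiv:2311.02109, 2023.

\bibitem[Micek and Walczak(2011)]{mw11}
P.~Micek and B.~Walczak.
A graph-grabbing game.
\emph{Combinatorics, Probability and Computing}, 20(4):623--629, 2011.

\bibitem[Micek and Walczak(2012)]{mw12}
P.~Micek and B.~Walczak.
Parity in graph sharing games.
\emph{Discrete Mathematics}, 312:1788--1795, 2012.

\bibitem[Seacrest and Seacrest(2012)]{seacrest}
D.~E. Seacrest and T.~Seacrest.
Grabbing the gold.
\emph{Discrete Mathematics}, 312(10):1804--1806, 2012.

\bibitem[Sun(2023)]{sun}
J.~Sun.
Some Ramsey-type results.
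arXiv:2305.01909, 2023.

\bibitem[Winkler(2004)]{winkler}
P.~Winkler.
\emph{Mathematical Puzzles: A Connoisseur's Collection}.
A K Peters, 2004.

\end{thebibliography}

\end{document}
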